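\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Donl}{\mathbb{D}_{\mathrm{onl}}}

\title{A Short Proof of the Entropy Bound for Online Realizable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doron-Arad, Mehalel and Mossel proved that, under any $c$-approximate pseudo-metric loss, the online dimension of a class $\cH$ is at most $4c\,\Phi(\cH)$, where $\Phi(\cH)$ is the integral of the log covering numbers of $\cH$. They steer a branch down a scaled Littlestone tree by tracking a potential on version spaces. We show that no steering is needed: a uniformly random branch works. The proof is one count and one integration. It also lowers the constant to $2c$, which is optimal for every $c\ge1$.
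\end{abstract}

\section{Introduction}

In online realizable regression, a learner predicts the labels of adversarially chosen instances one at a time, knowing that all labels come from one function in a class $\cH\subseteq\cY^{\cX}$. Errors are measured by a loss $\ell$, and the goal is a bound on the total loss that does not depend on the number of rounds. For losses with an approximate triangle inequality, Attias et al.~\cite{AHKKV} showed that the best such bound is governed by the \emph{online dimension} $\Donl(\cH)$, a supremum over labeled binary trees.

The main theorem of Doron-Arad, Mehalel and Mossel~\cite[Theorem~1.1]{DMM} reduces estimating this supremum to estimating covering numbers. Write $N(\cH,\eps)$ for the $\eps$-covering number of $\cH$ under $d_\ell(f,g)=\sup_x\ell(f(x),g(x))$, and put
\[
\Phi(\cH)\ :=\ \int_0^{\diam(\cH)}\log_2N(\cH,\eps)\,d\eps .
\]
Their theorem states that $\Donl(\cH)\le4c\,\Phi(\cH)$ for every $c$-approximate pseudo-metric loss. This note gives a simpler proof.

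\subsection{Our Results}

We keep the hypotheses of~\cite{DMM} and obtain half the constant.

\begin{theorem}[Online dimension via metric entropy]\label{thm:main}
If $\ell$ is a $c$-approximate pseudo-metric and $\diam(\cH)<\infty$, then
\[
\Donl(\cH)\ \le\ 2c\,\Phi(\cH).
\]
\end{theorem}

Here is the idea. Given a tree, we need a branch whose gaps have a small sum. At each scale $\eps$, a uniformly random branch meets on average at most $\log_2N(\cH,\eps)$ nodes of gap larger than $2c\eps$. Integrating over $\eps$ gives the theorem.

For comparison, the proof in~\cite{DMM} has three steps. First, it shows that the covering numbers of version spaces are superadditive below the gap of a node, so at each such scale one child halves the covering number. Second, since this child varies with the scale, it selects a child that succeeds on at least half of these scales in Lebesgue measure, and deduces a drop in a potential. Third, it descends greedily and telescopes. A random branch is the same at every scale, so there are no choices to reconcile. We therefore need no version spaces, superadditivity, selection of a child or descent, and the only set we cover is $\cH$ itself.

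The resulting constant cannot be lowered.

\begin{proposition}[The constant is optimal]\label{prop:sharp}
For every $c\ge1$ there are a $c$-approximate pseudo-metric on $[0,1]$ and finite classes $\cH_1,\cH_2,\dots$ with $\Donl(\cH_n)/\Phi(\cH_n)\to2c$.
\end{proposition}

\subsection{Related Work}

The closest work is~\cite{DMM}, to which the inequality itself is due. We share one observation with its proof: a single $\eps$-ball cannot contain hypotheses from both sides of a gap larger than $2c\eps$. This is the usual comparison between packing and covering. Trees in which \emph{all} gaps are large are handled by counting leaves, as in Littlestone's bound $\mathrm{Ldim}(\cH)\le\log_2|\cH|$~\cite{Lit}. The difficulty here is that large and small gaps are interleaved.

The techniques we use are known. Averaging over a random branch of a shattered tree underlies the randomized Littlestone dimension of Filmus, Hanneke, Mehalel and Moran~\cite{FHMM}. Random deletion followed by Jensen's inequality is the standard proof of Hansel's lemma on covering a graph by bipartite graphs~\cite{Han,KS}. In fact, Lemma~\ref{lem:count} is an instance of the form of that lemma recorded in~\cite[Lemma~7]{MV}, with the branches as vertices and one complete bipartite graph for each node of small gap. We prove it from scratch. For the different problem of learning from demonstrations, Dewasurendra~\cite[Theorem~3]{Dew} also reaches an entropy integral by counting large losses at each scale, using a multiscale weighting algorithm and incurring an additive constant. Our contribution is to notice that Hansel's count, applied to a random branch, yields the theorem of~\cite{DMM} directly and with the sharp constant.

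\subsection{Discussion}

\paragraph{Scope.}
We reprove only the general theorem of~\cite{DMM}. Its applications there to Lipschitz classes and ReLU networks can use Theorem~\ref{thm:main} in its place.

\paragraph{Packing numbers.}
Let $P(\cH,\delta)$ be the supremum of the sizes of subsets of $\cH$ whose pairwise distances exceed $\delta$. The triangle inequality enters our proof only to pass from such a set to a cover. Omitting that step, and writing $\delta$ for $2c\eps$, gives
\[
\Donl(\cH)\ \le\ \int_0^\infty\log_2P(\cH,\delta)\,d\delta
\]
for every symmetric loss that vanishes on the diagonal. For the $0/1$ loss this is exactly Littlestone's bound.

\paragraph{Organization.}
Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}, and Section~\ref{sec:sharp} proves Proposition~\ref{prop:sharp}.

\section{Preliminaries}\label{sec:prel}

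The definitions follow~\cite{AHKKV,DMM}. Throughout, $\cX$ and $\cY$ are arbitrary sets, $\cH\subseteq\cY^{\cX}$ is nonempty, and $\ell:\cY\times\cY\to\R_{\ge0}$.

\begin{definition}[$c$-approximate pseudo-metric]
Let $c\ge1$. The loss $\ell$ is a \emph{$c$-approximate pseudo-metric} if it is symmetric, vanishes on the diagonal, and satisfies
$\ell(y,y')\le c\,\big(\ell(y,z)+\ell(y',z)\big)$ for all $y,y',z\in\cY$.
\end{definition}

An \emph{$\eps$-cover} is a set $S\subseteq\cH$ of \emph{centers} such that each $h\in\cH$ has $d_\ell(h,g)\le\eps$ for some $g\in S$. The number $N(\cH,\eps)$ is the least size of such a set, or $\infty$ if none is finite. It is non-increasing in $\eps$, and it equals $1$ once $\eps\ge\diam(\cH):=\sup_{f,g\in\cH}d_\ell(f,g)$. Hence
\begin{equation}\label{eq:phi}
\Phi(\cH)\ =\ \int_0^\infty\log_2N(\cH,\eps)\,d\eps\ \in\ [0,\infty].
\end{equation}

\begin{definition}[Scaled Littlestone tree]
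A \emph{scaled Littlestone tree} of depth $D\le\infty$ is a complete binary tree in which each internal node $u$ carries an instance $x_u\in\cX$, and the two edges leaving $u$ carry labels $s_{u,0},s_{u,1}\in\cY$. The \emph{gap} of $u$ is $\gamma_u:=\ell(s_{u,0},s_{u,1})$. A function $h$ \emph{realizes} a path if $h(x_u)=s_{u,i}$ whenever the path leaves $u$ by edge $i$. The tree is \emph{realizable} if every finite path from the root is realized by some $h\in\cH$.\footnote{At finite depth this includes the paths that end at a leaf, as required in~\cite[Section~3.1]{DMM}.}
\end{definition}

\begin{definition}[Online dimension]
Identify the branches of a tree with the strings $b\in\{0,1\}^D$, and let $\Gamma(b)$ be the sum of the gaps of the internal nodes on $b$. Then
\[
\Donl(\cH)\ :=\ \sup_{\tree}\ \inf_{b}\ \Gamma(b),
\]
where $\tree$ ranges over realizable trees and $b$ over the branches of $\tree$.
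\end{definition}

\section{A Random-Branch Upper Bound for the Online Dimension}\label{sec:proof}

Let $\ell$ be a $c$-approximate pseudo-metric, fix a realizable tree $\tree$, and let $B$ be the random branch that takes each turn by an independent fair coin. Some branch has $\Gamma(b)\le\E\,\Gamma(B)$, so Theorem~\ref{thm:main} is a consequence of the following statement.

\begin{theorem}[Random-branch bound]\label{thm:random}
Whether $\tree$ has finite or infinite depth, $\E\,\Gamma(B)\le2c\,\Phi(\cH)$.
\end{theorem}

For $\eps>0$, call an internal node $u$ \emph{wide} if $\gamma_u>2c\eps$ and \emph{narrow} otherwise. Let $W_\eps(b)$ be the number of wide nodes on the branch $b$.

\begin{lemma}[Counting wide nodes]\label{lem:count}
If $\tree$ has finite depth $n$, then $\E\,W_\eps(B)\le\log_2N(\cH,\eps)$ for every $\eps>0$.
\end{lemma}

\begin{proof}
At each narrow node, delete one of the two outgoing edges, uniformly and independently. A branch \emph{survives} if it loses no edge.

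At most $N(\cH,\eps)$ branches survive. Indeed, assign to each branch a hypothesis that realizes it, and let $h,h'$ be assigned to two distinct survivors. These branches part at a node $u$ that kept both its edges, so $u$ is wide. For every $g\in\cH$,
\[
2c\eps\ <\ \gamma_u\ =\ \ell\big(h(x_u),h'(x_u)\big)\ \le\ c\,\big(d_\ell(h,g)+d_\ell(h',g)\big),
\]
so $g$ is not within $\eps$ of both $h$ and $h'$. Thus an $\eps$-cover needs a separate center for each survivor.

A branch $b$ has $n-W_\eps(b)$ narrow nodes, so it survives with probability $2^{W_\eps(b)-n}$. Taking the expected number of survivors and applying Jensen's inequality,
\[
N(\cH,\eps)\ \ge\ \sum_{b\in\{0,1\}^n}2^{W_\eps(b)-n}\ =\ \E\,2^{W_\eps(B)}\ \ge\ 2^{\E\,W_\eps(B)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
A node $u$ is wide exactly when $\eps<\gamma_u/(2c)$, so $\Gamma(b)=2c\int_0^\infty W_\eps(b)\,d\eps$. At finite depth, Lemma~\ref{lem:count} and~\eqref{eq:phi} give
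\[
\E\,\Gamma(B)\ =\ 2c\int_0^\infty\E\,W_\eps(B)\,d\eps\ \le\ 2c\int_0^\infty\log_2N(\cH,\eps)\,d\eps\ =\ 2c\,\Phi(\cH).
\]
At infinite depth, apply this to the first $n$ levels of $\tree$ and let $n\to\infty$, using monotone convergence.
\end{proof}

\section{Optimality of the Constant under $\ell_q$ Loss}\label{sec:sharp}

The example is a Boolean cube together with its center. It plays no part in the proof above.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $q:=1+\log_2c$ and $\ell(y,y'):=|y-y'|^q$ on $[0,1]$. By convexity, $(s+t)^q\le2^{q-1}(s^q+t^q)$ for $s,t\ge0$, so $\ell$ is a $c$-approximate pseudo-metric. Let $\cH_n$ consist of all functions $\{1,\dots,n\}\to\{0,1\}$ and the constant function $1/2$.

Distinct Boolean functions are at distance $1$ from each other, and each is at distance $2^{-q}=1/(2c)$ from the constant $1/2$. Hence $N(\cH_n,\eps)$ equals $2^n+1$ for $\eps<1/(2c)$ and equals $1$ otherwise, which gives $2c\,\Phi(\cH_n)=\log_2(2^n+1)$. The tree that queries $1,\dots,n$ in order, with edge labels $0$ and $1$, is realizable, and all its branches have $\Gamma(b)=n$. Together with Theorem~\ref{thm:main}, this shows
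\[
n\ \le\ \Donl(\cH_n)\ \le\ 2c\,\Phi(\cH_n)\ =\ \log_2(2^n+1).
\]
The ratio of the two ends tends to $1$.
\end{proof}

\end{document}
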